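# A TRUST-REGION ALGORITHM WITHOUT OBJECTIVE ERROR CONTROL FOR SEMILINEAR ELLIPTIC OPTIMAL CONTROL ON NESTED GALERKIN SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive trust-region methods refine the mesh until the error in the computed objective reduction is of higher order than the predicted reduction. We show that this can be omitted if the Galerkin spaces are nested. We consider Tikhonov-regularized tracking problems with convex control constraints, distributed control and observation, and a monotone semilinear elliptic state equation. The nonlinearity grows polynomially (at most cubically in three dimensions), and the discrete equations are solved exactly. In dimensions two and three, one trust-region step on the current mesh, followed by at most one Dörfler refinement, makes the exact criticality measures and the error estimators square summable. This needs no convexity, second-order condition, fine initial mesh, or smallness of the adaptivity parameters. In dimension two, the discrete criticality measures are square summable along every nested sequence of subspaces, with no error control at all. The latter result fails in dimension three, as we show by a descent sequence for a problem with a finite-rank nonlinearity and specially constructed subspaces.

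**Key words.** optimal control, trust-region algorithms, adaptive finite elements, nested spaces, quasi-orthogonality, metric entropy

**AMS subject classifications.** 35J61, 41A46, 49M37, 65K05, 65N30, 90C48

## 1. Introduction

Garreis and Ulbrich [14] solve semilinear elliptic control problems by a trust-region method whose error estimators are reliable only up to unknown constants. To compensate for these constants, they require
$$|\mathrm{ared}_k-\mathrm{cred}_k|\le c\,\min\{\mathrm{pred}_k,\mathfrak r_k\}^{\mathfrak e},\qquad \mathfrak e>1,\quad \mathfrak r_k\to0,\tag{1.1}$$
for the actual, computed, and predicted reductions. They prove $\liminf_k\chi(u^k)=0$ for the criticality measure $\chi$.

Condition (1.1) is expensive. When $\mathrm{pred}_k$ is of order $\chi^2$, the estimates in [14] ask for a state error of order $\chi^{2\mathfrak e}$. Accordingly, the implementation in [14, sec. 6] throws away the meshes built for (1.1) and retains only those built for the gradient and the projection. This raises a question: *are the discarded meshes needed at all?*

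Suppose that each step is tested with the objective of the current mesh. Then every refinement changes the function being minimized. The control keeps moving, so these changes do not telescope, and they might undo the descent infinitely often. For the problem class of section 2, with nested spaces and exact Galerkin solves, we prove three results.

- **Adaptive refinement (Theorem 3.3).** Fix any $\lambda\ge0$. Perform one Dörfler refinement whenever the residual estimator $\eta_k$ exceeds $\lambda$ times the discrete criticality measure $\chi_k$. Then $\sum_k(\chi(u^k)^2+\eta_k^2)$ is bounded independently of the generated meshes. Thus $\chi(u^k)\to0$, and only $O(\varepsilon^{-2})$ iterations have $\chi(u^k)+\eta_k>\varepsilon$. There are no inner refinement loops outside this count.
- **Arbitrary refinement in two dimensions (Theorem 3.4).** For every nested sequence of subspaces and every closed convex admissible set, the objective changes caused by refinement are absolutely summable, and $\sum_k\chi_k^2<\infty$.
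- **Failure in three dimensions (Theorem 3.5).** For a suitable problem with a finite-rank nonlinearity, there are nested subspaces with dense union along which a sufficient-descent sequence returns infinitely often to the same nonstationary control.

Conditions of type (1.1) go back to [17, 20]. They remain part of the proximal trust-region method [4], its recent adaptive finite element realization [1], and the SQP method [16]. These works allow more general approximations than ours. The order $\varepsilon^{-2}$ is the usual one for first-order trust-region methods. What is new here is that it holds without (1.1), without a forcing sequence, and with the refinement steps counted.

Convergence for arbitrary adaptivity parameters is known for coercive linear and strongly monotone equations [7, 8]. Uniform quasi-orthogonality is known for inf-sup stable problems [12], and linear-quadratic control problems are treated in [15]. Those results concern a unique stable solution and also give rates. Our problems may have continua of degenerate stationary points.

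We borrow the comparison with a later Galerkin space from [3] and the use of compactness from [6, 13]. The constants in these compactness arguments depend on the generated meshes, and we remove that dependence by a counting argument. The two-dimensional proof uses Dudley's chaining [10]. The counterexample builds on Whitney's function that is nonconstant on an arc of critical points [19]; see [18] for the role of such failures of Sard's theorem in subgradient methods.

The paper is organized as follows. Section 2 fixes the problem, and section 3 states the algorithm and the results. Section 4 compares nested spaces. Sections 5, 6, and 7 prove the three theorems.

## 2. Model problem

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded Lipschitz domain, and let $\kappa\in L^\infty(\Omega)$ be uniformly positive. We equip $Y=H_0^1(\Omega)$ with the inner product $a(y,v)=\int_\Omega\kappa\nabla y\cdot\nabla v\,dx$ and denote the associated operator by $A$. We write $(\cdot,\cdot)$ for the $L^2$ inner product and $|\cdot|_r$ for the $L^r$ norm.

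Let $U,H$ be real Hilbert spaces, $D\in\mathscr L(U,L^2)$, $Q\in\mathscr L(L^2,H)$, $f\in L^2$, $\hat q\in H$, and $\gamma>0$. For a nonempty closed convex set $U_{\rm ad}\subset U$, we consider
$$\min_{u\in U_{\rm ad}}\ \hat J(u):=\tfrac12\|Qy-\hat q\|_H^2+\tfrac\gamma2\|u\|_U^2,\qquad\text{where } Ay+N(y)=Du+f.\tag{2.1}$$

### 2.1. A class of nonlinearities

The following is assumed throughout.

*Assumption 2.1.* For some $r\in[2,\infty)$, with $r\le6$ if $n=3$, the map $N:L^r\to L^2$ is Fréchet differentiable. The bilinear form $(N'(y)v,w)$ on $L^r$ is symmetric and positive semidefinite. For $y,\tilde y$ in any bounded subset of $L^r$,
$$\begin{aligned}|(N'(y)-N'(\tilde y))v|_2&\le C|y-\tilde y|_r|v|_r,\\ |((N'(y)-N'(\tilde y))v,w)|&\le C|y-\tilde y|_2|v|_r|w|_r.\end{aligned}\tag{2.2}$$

By Hölder's inequality with $r=2(p-1)$, this covers $N(y)=\varphi(y)$ for increasing $\varphi\in C^2(\mathbb R)$ with $|\varphi''(t)|\le c(1+|t|^{p-3})$. Here $3\le p<\infty$ if $n=2$, and $3\le p\le4$ if $n=3$. In particular, it covers all two-dimensional nonlinearities of [14, sec. 2.1], and $\varphi(t)=t^3$ in both dimensions.

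Let $(\psi_j)$ be a $Y$-orthonormal basis of eigenfunctions, $A\psi_j=\Lambda_j\psi_j$, with increasing eigenvalues. The min-max principle and comparison with cubes give
$$c\,j^{2/n}\le\Lambda_j\le C\,j^{2/n}.\tag{2.3}$$
For $Y$-orthonormal $v_1,\dots,v_M$ and $L^2$-orthonormal $g_1,\dots,g_M$, Ky Fan's maximum principle gives
$$\sum_{i=1}^M|v_i|_2^2\le\sum_{j=1}^M\Lambda_j^{-1},\qquad \sum_{i=1}^M\|A^{-1}g_i\|_Y^2\le\sum_{j=1}^M\Lambda_j^{-1}.\tag{2.4}$$

### 2.2. The discrete objective function and its gradient

For a closed subspace $V\subset Y$, let $P_V$ be the $Y$-orthogonal projection onto $V$. The Galerkin state $y=y_V(u)\in V$ and adjoint state $z=z_V(u)\in V$ solve
$$\begin{aligned}a(y,v)+(N(y),v)&=(Du+f,v),\\ a(z,v)+(N'(y)z,v)&=-(Qy-\hat q,Qv)_H\end{aligned}\qquad\text{for all }v\in V.\tag{2.5}$$
Both exist and are unique by strong monotonicity. We put $x_V(u)=(y_V(u),z_V(u))$ and
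$$F(u,y,z):=\big(Du+f-N(y),\ -Q^*(Qy-\hat q)-N'(y)z\big),\qquad F_V(u):=F(u,x_V(u)).$$
Operators act on pairs componentwise, and pairs carry the Euclidean product norm. Then (2.5) reads
$$x_V(u)=P_VA^{-1}F_V(u).\tag{2.6}$$
By (2.2), the map $F:U\times(L^r)^2\to(L^2)^2$ is Lipschitz continuous on bounded sets.

Let $\hat J_V$ be the objective (2.1) evaluated with $y_V(u)$. By the implicit function theorem it is continuously differentiable, with $\nabla\hat J_V(u)=\gamma u-D^*z_V(u)$. We use the criticality measure with step size $1/\gamma$, as in [14, sec. 6]:
$$\chi_V(u):=\|u-P_{U_{\rm ad}}(u-\gamma^{-1}\nabla\hat J_V(u))\|_U=\|u-P_{U_{\rm ad}}(\gamma^{-1}D^*z_V(u))\|_U.\tag{2.7}$$
The exact quantities are $\hat J=\hat J_Y$ and $\chi=\chi_Y$. A control is stationary if and only if $\chi(u)=0$.

## 3. A trust-region algorithm on nested spaces

Let $V_0\subset V_1\subset\cdots$ be closed subspaces of $Y$, and let $u^k\in U_{\rm ad}$. The spaces may depend on the iterates in any way. We abbreviate
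$$\hat J_k=\hat J_{V_k},\quad P_k=P_{V_k},\quad \chi_k=\chi_{V_k}(u^k),\quad x_k=x_{V_k}(u^k),\quad F_k=F_{V_k}(u^k),$$
and $s^k=u^{k+1}-u^k$. The analysis uses only the following properties, for some $R,\sigma>0$ and all $k$:
$$\|u^k\|_U\le R,\qquad \hat J_k(u^k)-\hat J_k(u^{k+1})\ge\sigma\chi_k^2,\tag{3.1}$$
$$\hat J_k(u^k)-\hat J_k(u^{k+1})\ge\sigma\|s^k\|_U^2.\tag{3.2}$$
Neither condition refers to the exact objective.

### 3.1. Formulation of the algorithm

We use models $m_k(s)=(\nabla\hat J_k(u^k),s)_U+\frac12(B_ks,s)_U$ with $\|B_k\|\le c_B$ for some fixed $c_B>0$. Following [11], the radius is a multiple $\mu\chi_k$ of the criticality measure. A trial step must satisfy
$$u^k+s\in U_{\rm ad},\qquad \|s\|_U\le\mu\chi_k,\qquad -m_k(s)\ge c_t\min\{1,\mu\}\chi_k^2\tag{3.3}$$
with a fixed $c_t>0$.

For example, take $s=t\,(P_{U_{\rm ad}}(u^k-\gamma^{-1}\nabla\hat J_k(u^k))-u^k)$ with $t=\min\{1,\mu,\gamma/c_B\}$. Then $-m_k(s)\ge t\gamma\chi_k^2/2$, so (3.3) holds with $c_t=\frac\gamma2\min\{1,\gamma/c_B\}$. Steps in discrete control spaces are allowed as well, such as the inexactly projected Cauchy steps of [14, Lem. 3.8].

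**Algorithm 1: Trust-region method without objective error control**

**Input:** $u^0\in U_{\rm ad}$ and $V_0$.
**Parameters:** $0<\mu_0\le\mu_{\max}<\infty$, $\alpha\in(0,1)$, $0<\nu_1<1\le\nu_2$.

Set $\mu:=\mu_0$. For $k=0,1,2,\dots$:

1. Compute $x_k$ and $\chi_k$.
2. If $\hat J_k(u^k)>\hat J_k(u^0)+1$, set $u^{k+1}:=u^0$ and go to step 5. Otherwise, if $\chi_k=0$, set $u^{k+1}:=u^k$ and go to step 5.
3. Compute $s$ satisfying (3.3). If $\hat J_k(u^k)-\hat J_k(u^k+s)<-\alpha\,m_k(s)$, set $\mu:=\nu_1\mu$ and repeat this step.
4. Set $u^{k+1}:=u^k+s$ and choose the new $\mu$ in $[\mu,\min\{\nu_2\mu,\mu_{\max}\}]$.
5. Choose $V_{k+1}\supset V_k$.

The restart in step 2 only keeps the iterates bounded. It can be omitted if $U_{\rm ad}$ is bounded.

**Proposition 3.1.** *Algorithm 1 is well defined. Its iterates satisfy (3.1) and (3.2), and at most $C(K+1)$ trial steps are rejected in the first $K$ iterations. The constants $R,\sigma,C$ do not depend on the spaces $V_k$.*

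*Proof.* See Appendix A. ∎

### 3.2. The refinement rule

For the finite element realization, let $\Omega$ be a polygon or polyhedron with a conforming simplicial mesh $\mathcal T_0$. We assume that $\mathcal T_0$ is admissible for newest vertex bisection and that $\kappa$ is constant on its elements. For a conforming bisection refinement $\mathcal T$, let $V(\mathcal T)\subset Y$ be the space of continuous piecewise linear functions.

For $g\in L^2$, $v\in V(\mathcal T)$, and $\mathcal M\subset\mathcal T$, define
$$\eta(\mathcal M;g,v)^2:=\sum_{T\in\mathcal M}\Big(|T|^{2/n}\|g\|_{L^2(T)}^2+|T|^{1/n}\big\|[\![\kappa\nabla v\cdot\mathfrak n]\!]\big\|_{L^2(\partial T\cap\Omega)}^2\Big).$$
For pairs we add the squares. We need three standard facts from the *linear* theory; see [9] and [7, Prop. 2]. With $C$ depending only on $\mathcal T_0$ and $\kappa$, and for any refinement $\mathcal T'$ of $\mathcal T$,
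$$\|A^{-1}g-v\|_Y\le C\eta(\mathcal T;g,v)\quad\text{if }v=P_{V(\mathcal T)}A^{-1}g,\tag{3.4}$$
$$|\eta(\mathcal T;g,v)-\eta(\mathcal T;\tilde g,\tilde v)|\le C\big(|g-\tilde g|_2+\|v-\tilde v\|_Y\big),\tag{3.5}$$
$$\eta(\mathcal T';g,v)^2\le\eta(\mathcal T;g,v)^2-(1-2^{-1/n})\,\eta(\mathcal T\setminus\mathcal T';g,v)^2.\tag{3.6}$$

*Assumption 3.2.* We have $V_k=V(\mathcal T_k)$, where $\mathcal T_{k+1}$ equals or refines $\mathcal T_k$. With $\eta_k:=\eta(\mathcal T_k;F_k,x_k)$ and fixed $\theta\in(0,1]$ and $\lambda\ge0$,
$$\eta_k>\lambda\chi_k\quad\Longrightarrow\quad\eta(\mathcal T_k\setminus\mathcal T_{k+1};F_k,x_k)^2\ge\theta\eta_k^2.$$

One Dörfler step ensures this. Additional refinement, for instance for the projection, is permitted. The assumption also holds if $\eta_k\le\lambda\chi_k$ is enforced in every iteration, as in the gradient control of [14].

### 3.3. Convergence results

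By the *data* we mean $\Omega,\kappa,N,D,Q,f,\hat q,\gamma$. The set $U_{\rm ad}$ is not included.

**Theorem 3.3.** *Let $n\in\{2,3\}$, and let (3.1), (3.2), and Assumption 3.2 hold. Then*
$$\sum_{k=0}^\infty\big(\chi(u^k)^2+\eta_k^2+\|s^k\|_U^2\big)\le C(1+\lambda)^8,$$
*where $C$ depends only on the data, $R$, $\sigma$, $\theta$, and $\mathcal T_0$. The values $\hat J(u^k)$ converge, the sequence $(u^k)$ is relatively compact in $U$, and all its accumulation points are stationary.*

**Theorem 3.4.** *Let $n=2$, let $(V_k)$ be any nested sequence of closed subspaces, and let (3.1) hold. Then*
$$\sum_{k=0}^\infty\chi_k^2+\sum_{k=0}^\infty\big|\hat J_{k+1}(u^{k+1})-\hat J_k(u^{k+1})\big|\le C,$$
*where $C$ depends only on the data, $R$, and $\sigma$. If $\bigcup_kV_k$ is dense in $Y$, then $\chi(u^k)\to0$ and $\hat J(u^k)$ converges.*

**Theorem 3.5.** *Let $n=3$. For every $\Omega$ and $\kappa$, there exist*

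- *a problem (2.1) with bounded $U_{\rm ad}$ and an operator $N$ of finite rank satisfying Assumption 2.1,*
- *nested finite-dimensional spaces $V_k$ with dense union, and*
- *controls $u^k\in U_{\rm ad}$ satisfying (3.1) and (3.2),*

*such that $\hat J(u^k)$ does not converge. Moreover, there is $u^*\in U_{\rm ad}$ such that $u^k=u^*$ and $\chi_k=\chi(u^*)>0$ for infinitely many $k$.*

*Remark 3.6.* Nestedness cannot be dropped from Theorem 3.4. Take $U=U_{\rm ad}=\mathbb R$, $N=0$, $f=0$, $\gamma=\hat q=1$, $Du=uA(\psi_1+\psi_2)$, and $Qy=(y,A(\psi_1-\psi_2))$. The spaces $\operatorname{span}\{\psi_1\}$ and $\operatorname{span}\{\psi_2\}$ give the objectives $\frac12(u\mp1)^2+\frac12u^2$. Minimizing them alternately satisfies (3.1) and (3.2) and cycles between $\pm\frac12$, whereas the only stationary control is $0$.

## 4. Error estimates between nested spaces

From now on, $C$ denotes constants that depend on the data and $R$, and in the proofs of the theorems on the other quantities listed there. For closed subspaces $V\subset W$, define
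$$\omega(V,W):=\sup\{|v|_2:\ v\in W\cap V^\perp,\ \|v\|_Y\le1\},\qquad \rho_{V,W}(u):=\|(P_W-P_V)A^{-1}F_V(u)\|_Y.$$
Thus $\rho_{V,W}$ is the dual norm on $W$ of the residuals of (2.5). Poincaré's inequality gives $\omega\le C$, and duality gives
$$\|(P_W-P_V)A^{-1}g\|_Y\le\omega(V,W)\,|g|_2.\tag{4.1}$$

**Lemma 4.1.** *On the ball $\|u\|_U\le R$, the maps $x_V$ (into $Y^2$) and $F_V$ (into $(L^2)^2$) are bounded and Lipschitz continuous, uniformly in $V$. Moreover, with $\omega=\omega(V,W)$ and $\rho=\rho_{V,W}(u)$,*
$$\|x_W(u)-x_V(u)\|_Y\le C\rho,\qquad \rho\le C\omega,\tag{4.2}$$
$$\|\nabla\hat J_W(u)-\nabla\hat J_V(u)\|_U\le C\omega\rho,\tag{4.3}$$
$$|\hat J_W(u)-\hat J_V(u)|\le C\rho^2.\tag{4.4}$$

*Proof.* Testing (2.5) with $y$ and $z$ and using monotonicity bounds $x_V$. Testing the differences of the equations for two controls with the differences of the solutions gives the Lipschitz bound, first for $y_V$ and then, by (2.2), for $z_V$. The claims for $F_V$ follow, and (4.1) gives $\rho\le C\omega$.

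Write $(e_y,e_z)=x_W(u)-x_V(u)$ and $(r_y,r_z)=(P_W-P_V)A^{-1}F_V(u)$. Put $\bar N=\int_0^1N'(y_V+te_y)\,dt$. By (2.5) and (2.6), all $v\in W$ satisfy
$$\begin{aligned}a(e_y,v)+(\bar Ne_y,v)&=a(r_y,v),\\ a(e_z,v)+(N'(y_W)e_z,v)&=a(r_z,v)-\ell(v),\end{aligned}\tag{4.5}$$
where
$$\ell(v)=(Qe_y,Qv)_H+((N'(y_W)-N'(y_V))z_V,v).$$
By (2.2), $|\ell(v)|\le C|e_y|_2\|v\|_Y$. Choosing $v=e_y$ and $v=e_z$ proves (4.2); cf. [14, Lem. 5.1].

Next choose $v=P_Ve_y$ in the first equation of (4.5). Its right-hand side vanishes, and $|e_y-v|_2\le\omega\|e_y\|_Y$. Since $\bar N$ is symmetric and semidefinite,
$$\|v\|_Y^2\le\|v\|_Y^2+(\bar Nv,v)=-(\bar Nv,e_y-v)\le C\omega\|v\|_Y\|e_y\|_Y.$$
Hence $|e_y|_2\le|v|_2+|e_y-v|_2\le C\omega\rho$. In the same way, $v=P_Ve_z$ in the second equation gives
$$\|P_Ve_z\|_Y\le C(\omega\|e_z\|_Y+|e_y|_2).$$
Therefore $|e_z|_2\le C\omega\rho$, which proves (4.3).

The last estimate is the usual dual-weighted residual argument [5]. The definition of $r_z$ gives
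$$a(r_z,e_y)=-(Qy_V-\hat q,Qe_y)_H-(N'(y_V)z_V,e_y)-a(z_V,e_y).$$
The first equation of (4.5) with $v=z_V$ gives $a(e_y,z_V)=-(\bar Ne_y,z_V)$. Consequently,
$$\hat J_W(u)-\hat J_V(u)=-a(r_z,e_y)+((\bar N-N'(y_V))e_y,z_V)+\tfrac12\|Qe_y\|_H^2.$$
Each term has modulus at most $C\rho^2$. ∎

The factor $\omega$ in (4.3) need not be small for $W=Y$. The next lemma shows that it is small on long stretches of any nested sequence.

**Lemma 4.2.** *For every nested sequence $(V_k)$ and every $\delta\in(0,1]$, the set $\mathbb N_0$ can be partitioned into at most $C\delta^{-3}$ intervals, called $\delta$-windows, such that $\omega(V_k,V_l)\le\delta$ whenever $k\le l$ lie in the same window.*

*Proof.* Let $k_0=0$, and let $k_{i+1}$ be the first $k>k_i$ with $\omega(V_{k_i},V_k)>\delta$, as long as there is one. The windows start at the indices $k_i$. If $k\le l$ lie in the window starting at $k_i$, then $V_l\cap V_k^\perp\subset V_l\cap V_{k_i}^\perp$, so $\omega(V_k,V_l)\le\delta$.

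If $k_1,\dots,k_M$ exist, choose unit vectors $v_i\in V_{k_i}\cap V_{k_{i-1}}^\perp$ with $|v_i|_2>\delta$. They are orthonormal by nestedness. By (2.3) and (2.4),
$$M\delta^2\le C\sum_{j\le M}j^{-2/3}\le CM^{1/3}.$$
Thus $M\le C\delta^{-3}$. ∎

## 5. Convergence under adaptive refinement

Within each window, we use the objective on the last space of that window as a merit function.

*Proof of Theorem 3.3.* Put $d_k:=\rho_{V_k,V_{k+1}}(u^k)$. For $K\in\mathbb N_0$, let
$$S_K:=\sum_{k=0}^K\big(\chi_k^2+\|s^k\|_U^2+d_k^2\big),\qquad H_K:=\sum_{k=0}^K\eta_k^2.$$
Changing first the space and then the control, we obtain from Lemma 4.1
$$\|x_{k+1}-x_k\|_Y+|F_{k+1}-F_k|_2\le C(d_k+\|s^k\|_U).\tag{5.1}$$
By (2.6) and (3.4), every closed $W\supset V_k$ satisfies
$$\rho_{V_k,W}(u^k)\le\|(I-P_k)A^{-1}F_k\|_Y\le C\eta_k.\tag{5.2}$$

*The estimator.* Let $q=(1-(1-2^{-1/n})\theta)^{1/2}<1$. By (3.6) and Assumption 3.2,
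$$\eta(\mathcal T_{k+1};F_k,x_k)\le\max\{q\eta_k,\lambda\chi_k\}.$$
With (3.5) and (5.1), this gives
$$\eta_{k+1}\le q\eta_k+\lambda\chi_k+C(d_k+\|s^k\|_U).$$
Since $\eta_0\le C$, the triangle inequality in $\ell^2$ yields
$$H_K\le C+C(1+\lambda)^2S_K.\tag{5.3}$$

*The objective.* Let $W\supset V_k$, and let $u$ lie on the segment from $u^k$ to $u^{k+1}$. By (5.2) and the Lipschitz continuity of $F_{V_k}$, we have $\rho_{V_k,W}(u)\le C(\eta_k+\|s^k\|_U)$. Integrating (4.3) along the segment and using (3.1) and (3.2), we get
$$\tfrac\sigma2\big(\chi_k^2+\|s^k\|_U^2\big)\le\hat J_W(u^k)-\hat J_W(u^{k+1})+C\omega(V_k,W)\big(\eta_k^2+\|s^k\|_U^2\big).\tag{5.4}$$

*Quasi-orthogonality for moving controls.* Intersect the $\delta$-windows with $\{0,\dots,K\}$. Consider one of the resulting intervals, with last index $l$, and put $W=V_l$ and $\rho_k=\rho_{V_k,W}(u^k)$. For $k<l$ in this interval, Pythagoras' theorem gives
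$$\|(P_W-P_{k+1})A^{-1}F_k\|_Y^2=\rho_k^2-d_k^2.$$
Since $\omega(V_{k+1},W)\le\delta$, estimates (4.1) and (5.1) imply
$$\rho_{k+1}\le(\rho_k^2-d_k^2)^{1/2}+C\delta(d_k+\|s^k\|_U).$$
We square this and use (5.2) in the mixed term to obtain
$$d_k^2\le\rho_k^2-\rho_{k+1}^2+C\delta\big(\eta_k^2+d_k^2+\|s^k\|_U^2\big).\tag{5.5}$$

*Summation.* Sum (5.4) and (5.5) over the indices $k<l$ of the interval, using $\omega(V_k,W)\le\delta$. The telescoping terms contribute at most $C$, because $\hat J_W$ and $\rho_k$ are bounded. The summand of $S_K$ with index $l$ is also at most $C$. Adding over all intervals gives
$$S_K\le C\delta^{-3}+C\delta(S_K+H_K).$$
Insert (5.3) and choose $\delta=c(1+\lambda)^{-2}$, with $c$ so small that the terms containing $S_K$ can be absorbed on the left. Then
$$S_K\le C(1+\lambda)^6,\qquad H_K\le C(1+\lambda)^8\qquad\text{for all }K.$$
By (4.3) and (5.2) with $W=Y$, we have $\chi(u^k)\le\chi_k+C\eta_k$. This proves the stated bound.

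Inequality (5.4) with $W=Y$ shows that the increases of the nonnegative sequence $\hat J(u^k)$ are summable, so this sequence converges. The adjoint states are bounded in $Y$ and hence relatively compact in $L^2$. By (2.7) and $\chi_k\to0$, the sequence $(u^k)$ is relatively compact. Its accumulation points are stationary because $\chi$ is continuous. ∎

## 6. Arbitrary refinement in two dimensions

In this section $n=2$. The operators $E_k:=P_{k+1}-P_k$ are mutually orthogonal projections. By (4.4), we have to bound sums $\sum_k\|E_kA^{-1}g_k\|_Y^2$ with varying right-hand sides $g_k$.

Boundedness of $(g_k)$ in $L^2$ is not enough: for $V_k=\operatorname{span}\{\psi_1,\dots,\psi_k\}$, the sum can equal $\sum_j\Lambda_j^{-1}=\infty$. This divergence is only logarithmic, however, and a weak entropy bound removes it.

**Lemma 6.1.** *Let $B\ge1$ and $0<b<2$. Suppose that $\mathcal G\subset L^2$ is bounded by $B$ and, for every $\varepsilon\in(0,1]$, can be covered by at most $\exp(B\varepsilon^{-b})$ balls of radius $\varepsilon$. Then all sequences $(g_k)\subset\mathcal G$ satisfy*
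$$\sum_k\|E_kA^{-1}g_k\|_Y^2\le C,$$
*where $C$ depends only on $\Omega,\kappa,B,b$.*

*Proof.* First let $L\subset L^2$ be a subspace with orthonormal basis $h_1,\dots,h_M$. By the Cauchy–Schwarz and Bessel inequalities, (2.3), and (2.4),
$$\sum_k\ \sup_{g\in L,\ |g|_2\le1}\|E_kA^{-1}g\|_Y^2\le\sum_{i=1}^M\sum_k\|E_kA^{-1}h_i\|_Y^2\le\sum_{j=1}^M\Lambda_j^{-1}\le C\log(1+M).\tag{6.1}$$

For each $m\ge1$, fix a covering as in the hypothesis with radius $2^{-m}$. Let $\pi_mg$ be the center of a ball containing $g$, and put $\pi_0g=0$. Then
$$g=\sum_{m\ge1}(\pi_mg-\pi_{m-1}g).$$
The $m$th increment has norm at most $C2^{-m}$. It lies in the span $L_m$ of the centers of levels $m-1$ and $m$, and $\log(1+\dim L_m)\le C2^{bm}$. Minkowski's inequality and (6.1) give
$$\Big(\sum_k\|E_kA^{-1}g_k\|_Y^2\Big)^{1/2}\le C\sum_{m\ge1}2^{-m}2^{bm/2}<\infty.\qquad∎$$

The discrete states have the required entropy, even when all spaces of the sequence are taken together.

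**Lemma 6.2.** *Let $\mathcal X=\{x_{V_k}(u):k\in\mathbb N_0,\ \|u\|_U\le R\}$. There is $b\in(0,2)$, depending only on $r$, such that for every $\varepsilon\in(0,1]$ the set $\mathcal X$ can be covered in $(L^r)^2$ by at most $\exp(C\varepsilon^{-b})$ balls of radius $\varepsilon$.*

*Proof.* Let $V$ be the first space of an $\varepsilon$-window. By (4.2), $|x_{V_k}(u)-x_V(u)|_r\le C\varepsilon$ for all $k$ in that window. In view of (2.6), it suffices to cover the set $\{P_VA^{-1}g:|g|_2\le C\}$ for each of these at most $C\varepsilon^{-3}$ spaces $V$.

Let $\Pi_j$ be the orthogonal projection onto $\operatorname{span}\{\psi_1,\dots,\psi_j\}$. By (2.3) and the Gagliardo–Nirenberg inequality $|v|_r\le C|v|_2^{2/r}\|v\|_Y^{1-2/r}$,
$$\|(I-\Pi_j)A^{-1}g\|_Y\le Cj^{-1/2}|g|_2,\qquad |(I-\Pi_j)v|_r\le Cj^{-1/r}\|v\|_Y.$$
Now decompose
$$P_VA^{-1}=\big[P_V\Pi_j+\Pi_jP_V(I-\Pi_j)\big]A^{-1}+(I-\Pi_j)P_V(I-\Pi_j)A^{-1}.$$
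As an operator from $L^2$ to $L^r$, the first summand has rank at most $2j$ and norm at most $C$. The second has norm at most $Cj^{-1/2-1/r}$.

Put $b_0=2r/(r+2)<2$ and $j=\lceil\varepsilon^{-b_0}\rceil$, so that the second norm is at most $C\varepsilon$. A ball of radius $C$ in a normed space of dimension at most $2j$ can be covered by $(C/\varepsilon)^{2j}$ balls of radius $\varepsilon$. Hence $\mathcal X$ is covered by $C\varepsilon^{-3}(C/\varepsilon)^{4j}$ balls of radius $C\varepsilon$. Rescaling $\varepsilon$ proves the claim for any $b\in(b_0,2)$. ∎

*Proof of Theorem 3.4.* For $x=(y,z)$, define
$$G(x):=F\big(P_{U_{\rm ad}}(\gamma^{-1}D^*z),\,y,\,z\big).$$
The projection is nonexpansive and fixes $u^0$. Hence $G:(L^r)^2\to(L^2)^2$ is bounded and Lipschitz continuous on bounded sets, with constants independent of $U_{\rm ad}$. By Lemma 6.2, both components of $G(\mathcal X)$ satisfy the hypothesis of Lemma 6.1. Therefore
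$$\sum_k\|E_kA^{-1}G(x_{k+1})\|_Y^2\le C.\tag{6.2}$$

Put $\tilde d_k:=\rho_{V_k,V_{k+1}}(u^{k+1})=\|E_kA^{-1}F_{V_k}(u^{k+1})\|_Y$. By (2.7) and (4.2),
$$|F_{V_k}(u^{k+1})-G(x_{k+1})|_2\le C(\tilde d_k+\chi_{k+1}).$$
If $k$ and $k+1$ lie in the same $\delta$-window, then (4.1) gives
$$\tilde d_k\le\|E_kA^{-1}G(x_{k+1})\|_Y+C\delta(\tilde d_k+\chi_{k+1}).$$
For small $\delta$, the term $C\delta\tilde d_k$ can be absorbed on the left. There are at most $C\delta^{-3}$ other indices, and they satisfy $\tilde d_k\le C$. With (4.4) and (6.2), we obtain
$$\Sigma_K:=\sum_{k<K}|\hat J_{k+1}(u^{k+1})-\hat J_k(u^{k+1})|\le C\sum_{k<K}\tilde d_k^2\le C\delta^{-3}+C\delta^2\sum_{k\le K}\chi_k^2.$$
On the other hand, summing (3.1) and using $\hat J_K\ge0$ gives
$$\sigma\sum_{k\le K}\chi_k^2\le\hat J_0(u^0)+\Sigma_K.$$
If $\delta$ is also so small that $C\delta^2\le\sigma/2$, these two inequalities bound both sums uniformly in $K$.

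In particular, the increases of $\hat J_k(u^k)$ are summable, so this sequence converges. Now suppose that $\bigcup_kV_k$ is dense. Every bounded sequence $v_k\in V_k^\perp$ then tends to zero weakly in $Y$, and thus strongly in $L^2$. Hence $\omega(V_k,Y)\to0$. Lemma 4.1 gives $\chi(u^k)-\chi_k\to0$ and $\hat J(u^k)-\hat J_k(u^k)\to0$. ∎

## 7. A counterexample in three dimensions

We construct curves of almost stationary controls along which the exact objective rises by a fixed amount. Each enlargement of the Galerkin space tilts the discrete objective so that the next piece of a curve leads downhill.

*Proof of Theorem 3.5.*

*Step 1: the curves.* Assouad's theorem [2] embeds every snowflake of a doubling metric space into a Euclidean space by a bi-Lipschitz map. Thus there are $d\in\mathbb N$, $L\ge1$, and $\Gamma:[0,1]\to\mathbb R^d$ with
$$|t-t'|^{1/8}\le|\Gamma(t)-\Gamma(t')|\le L|t-t'|^{1/8}.$$
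For $m\ge1$, put
$$h_m=2^{-m},\qquad M_m=h_m^{-8},\qquad \varepsilon_m=h_m^7=(h_mM_m)^{-1},$$
and let $K=(4L)^8$ and $\beta=1/(4K)$.

Let $\Gamma_m$ be the piecewise linear interpolant of $\Gamma$ at the nodes $j/M_m$. It satisfies $|\Gamma_m-\Gamma|\le Lh_m$ and has Lipschitz constant at most $L/\varepsilon_m$. With a shift $v_*$ to be fixed below, define
$$v_m(t)=v_*+\big(\Gamma_m(t),\ h_m\cos(M_mt/K),\ h_m\sin(M_mt/K),\ h_m\big)\in\mathbb R^{d+3}.$$

Let $(e_{m,j})_{m\ge1,\,0\le j\le M_m}$ be an orthonormal basis of $\ell^2$. Let $w_m:[0,1]\to\ell^2$ be piecewise linear with $w_m(j/M_m)=\beta h_me_{m,j}$. Then $\|w_m\|\le\beta h_m$, and $w_m$ has Lipschitz constant $\sqrt2\,\beta/\varepsilon_m$.

Write $v=v_m(t)$ and $v'=v_{m'}(t')$, and define $w,w'$ likewise. There are three cases.

- If $m=m'$ and $M_m|t-t'|\le K$, the trigonometric coordinates give $|v-v'|\ge|t-t'|/(2K\varepsilon_m)$.
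- If $m=m'$ and $M_m|t-t'|>K$, then $|v-v'|\ge|t-t'|^{1/8}-2Lh_m\ge\frac12|t-t'|^{1/8}\ge h_m$.
- If $m\ne m'$, the last coordinate gives $h_m+h_{m'}\le3|v-v'|$. Hence $|t-t'|^{1/8}\le(1+3L)|v-v'|$.

In the first case we use the Lipschitz bound for $w_m$. In the other two we use $\|w_m\|\le\beta h_m$ and $|t-t'|\le|t-t'|^{1/4}$. In all cases,
$$\|w-w'\|^2\le\tfrac12|v-v'|^2,\qquad |t-t'|\le K\big(|v-v'|^2+\varepsilon_m^2\big).\tag{7.1}$$

*Step 2: the admissible set.* Let $U=\mathbb R\times\mathbb R^{d+3}\times\ell^2$ and $\gamma=2$. Define
$$J^\circ(\xi,v,w)=\xi-|v|^2+\|w\|^2,$$
$$p_m(t)=\big(\xi_*+\beta t+|v_m(t)|^2-\|w_m(t)\|^2,\ v_m(t),\ w_m(t)\big).$$
Then $J^\circ(p_m(t))=\xi_*+\beta t$. The curves $p_m$ are uniformly bounded and have Lipschitz constants at most $C/\varepsilon_m$.

Choose first $v_*$ and then $\xi_*$ so that the first $d':=d+4$ coordinates of all points $p_m(t)$ are at most $-2$. Let $U_{\rm ad}$ be the closed convex hull of these points.

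For $p=p_m(t)$ and $p'=p_{m'}(t')$, Taylor's formula and (7.1) give
$$(\nabla J^\circ(p),p'-p)_U=\beta(t'-t)+|v'-v|^2-\|w'-w\|^2\ge-\varepsilon_m^2/4.$$
The left-hand side is affine and continuous in $p'$, so the lower bound holds for all $p'\in U_{\rm ad}$. For $\bar p=P_{U_{\rm ad}}(p-\frac12\nabla J^\circ(p))$, the projection inequality therefore yields
$$\|\bar p-p\|_U^2\le-\tfrac12(\nabla J^\circ(p),\bar p-p)_U\le\varepsilon_m^2.\tag{7.2}$$

On the segment from $p_1(0)$ to $p_1(1)$, the function $J^\circ$ is a polynomial of degree at most two, with end values $\xi_*$ and $\xi_*+\beta$. Let $u^*$ be a point of this segment with value $\xi_*+\beta/2$. This value is not an extremum of the polynomial, so the derivative along the segment is nonzero at $u^*$. Both directions along the segment are feasible. Hence $u^*$ is not stationary for $J^\circ$ on $U_{\rm ad}$.

*Step 3: the state equation.* Write $u=(u_1,\dots,u_{d'},w)$, and let $w_{m,j}$ denote the coordinates of $w$. Choose an interval $I=[-R_0,-1]$ whose interior contains $u_1,\dots,u_{d'}$ for all $u\in U_{\rm ad}$. For large $c_0$, the functions
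$$g_1(s)=(c_0+2s-2s^2)^{1/2},\qquad g_i(s)=(c_0-4s^2)^{1/2}\quad(2\le i\le d')$$
are smooth on $I$ and have positive derivatives there. They satisfy
$$\tfrac12\sum_{i=1}^{d'}g_i(u_i)^2+\|u\|_U^2=J^\circ(u)+\text{const}.\tag{7.3}$$

Choose $c_1>\max_i\max_Ig_i'$. Then $\varphi_i:=c_1g_i^{-1}-\mathrm{id}$ has a positive derivative on $g_i(I)$. Extend it to an increasing $C^2$ function on $\mathbb R$, and set
$$N(y)=\sum_{i=1}^{d'}\varphi_i\big((y,A\psi_i)\big)A\psi_i.$$
This operator satisfies Assumption 2.1 with $r=2$.

Split the remaining eigenfunctions into three subsequences according to their index modulo 3.

- Denote the first subsequence by $(\zeta_m)_{m\ge1}$.
- Enumerate the second lexicographically as $\psi_{m,j}$, with $m\ge1$ and $1\le j\le M_m$.
- Divide the third into consecutive groups of $M_m-1$ functions.

In the span of $\zeta_m$ and the $m$th group, choose a $Y$-orthonormal basis $(\psi'_{m,j})_{j=1}^{M_m}$ such that
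$$a(\psi'_{m,j},\zeta_m)=M_m^{-1/2}=h_m^4\qquad\text{for all }j.$$
Since $|A\psi_i|_2=\Lambda_i^{1/2}$, estimate (2.3) with $n=3$ gives
$$|A\zeta_m|_2\le Cm^{1/3},\qquad |A\psi_{m,j}|_2\le CM_m^{1/3}=Ch_m^{-8/3}.$$
This is the only place where the dimension is used.

Put $\zeta=\sum_mh_m^{1/3}\zeta_m$, so that $A\zeta\in L^2$. Let $f=0$, $H=\mathbb R^{d'+1}$, $\hat q=(0,\dots,0,1)$, and
$$Du=c_1\sum_{i=1}^{d'}u_iA\psi_i+8\sum_{m\ge1}\sum_{j=1}^{M_m}h_m^{8/3}w_{m,j}A\psi_{m,j},$$
$$Qy=\big((y,A\psi_1),\dots,(y,A\psi_{d'}),(y,A\zeta)\big).$$
Both operators are bounded. For $D$ this follows from the estimate above and the $L^2$-orthogonality of the eigenfunctions.

*Step 4: the spaces.* Let $V_{m,j}$ be spanned by

- the functions $\psi_1,\dots,\psi_{d'}$,
- all $\psi_{m',j'}$ and $\psi'_{m',j'}$ with $(m',j')$ lexicographically smaller than $(m,j)$, and
- the single vector $\psi_{m,j}+\psi'_{m,j}$.

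Let $W_m=V_{m,M_m}+\operatorname{span}\{\psi_{m,M_m}\}$. Then
$$V_{m,1}\subset\dots\subset V_{m,M_m}\subset W_m\subset V_{m+1,1},$$
and the union of these spaces is dense in $Y$.

Let $V$ be one of these spaces or $Y$ itself. If all $u_i\in I$, the state equation decouples, and its solution is
$$y_V(u)=\sum_{i=1}^{d'}g_i(u_i)\psi_i+8\sum_{m',j'}h_{m'}^{8/3}w_{m',j'}P_V\psi_{m',j'}.$$
With one exception, $P_V\psi_{m',j'}$ equals $0$ or $\psi_{m',j'}$ and is therefore orthogonal to $\zeta$. The exception is $V=V_{m,j}$ and $(m',j')=(m,j)$, where
$$a(P_V\psi_{m,j},\zeta)=\tfrac12a(\psi_{m,j}+\psi'_{m,j},\zeta)=\tfrac12h_m^{13/3}.$$
By (7.3), the following holds in a neighborhood of $U_{\rm ad}$:
$$\hat J=\hat J_{W_m}=J^\circ+\text{const},\qquad \hat J_{V_{m,j}}=\hat J-\ell+\tfrac12\ell^2\quad\text{with }\ell(u)=4\varepsilon_mw_{m,j}.\tag{7.4}$$

*Step 5: the iterates.* For $t\in[(j-1)/M_m,\,j/M_m]$, the function $\ell(p_m(t))$ has slope $4\beta$ and takes values in $[0,\frac12]$. Hence
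$$\frac{d}{dt}\hat J_{V_{m,j}}(p_m(t))=\beta-4\beta(1-\ell)\le-\beta.$$

In cycle $m$, we traverse $p_m$ from $t=0$ to $t=1$ in parameter steps of size $\varepsilon_m^2$, which divides $1/M_m$. On the $j$th subinterval we use the space $V_{m,j}$. Each step decreases the current objective by at least $\beta\varepsilon_m^2$ and has length at most $C\varepsilon_m$. By (7.4), the discrete gradient differs from $\nabla J^\circ$ by at most $4\varepsilon_m$. Together with (7.2), this gives $\chi_k\le3\varepsilon_m$.

The cycle ends with two steps on the space $W_m$: from $p_m(1)$ to $u^*$, and from $u^*$ to $p_{m+1}(0)$. Each decreases the objective by $\beta/2$, while $\chi_k$ and $\|s^k\|_U$ are at most the diameter of $U_{\rm ad}$.

Thus (3.1) and (3.2) hold with a single $\sigma>0$. In every cycle, $\hat J(u^k)$ rises and falls by $\beta$, and $u^*$ is visited with $\chi_k=\chi(u^*)>0$. ∎

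*Remark 7.1.* The example shows that Theorem 3.4 does not extend to $n=3$, even if (3.2) is added. It uses a nonlocal operator $N$, spaces that are not finite element spaces, and a general descent sequence. We do not know whether the same failure can occur for Algorithm 1 on bisection meshes with a pointwise nonlinearity. By Theorem 3.3, it cannot occur under Assumption 3.2.

## Appendix A. Descent properties of Algorithm 1

*Proof of Proposition 3.1.* By Lemma 4.1, $\hat J_k(u^0)$ is bounded independently of $V_k$. In every iteration, either $u^{k+1}=u^0$ or
$$\tfrac\gamma2\|u^{k+1}\|_U^2\le\hat J_k(u^{k+1})\le\hat J_k(u^k)\le\hat J_k(u^0)+1.$$
This gives the bound $R$. It follows that $\chi_k\le C$, so all trial points lie in a fixed ball. On this ball, the gradients $\nabla\hat J_k$ have a common Lipschitz constant $L$ by Lemma 4.1.

For a trial step $s$, we therefore have
$$|\hat J_k(u^k+s)-\hat J_k(u^k)-m_k(s)|\le\tfrac12(L+c_B)\mu^2\chi_k^2.$$
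By (3.3), the step is accepted whenever
$$\mu\le\mu_*:=\min\{1,\ 2(1-\alpha)c_t/(L+c_B)\}.$$
So step 3 terminates, and $\mu\ge\mu_{\min}:=\min\{\mu_0,\nu_1\mu_*\}$ holds throughout.

An accepted step decreases $\hat J_k$ by at least $\alpha c_t\mu_{\min}\chi_k^2$ and satisfies $\|s^k\|_U\le\mu_{\max}\chi_k$. A restart decreases $\hat J_k$ by more than $1$, while $\chi_k+\|s^k\|_U\le C$. In the remaining case, $\chi_k=0$ and $s^k=0$. This proves (3.1) and (3.2).

If $K'$ trial steps are rejected in the first $K$ iterations, then $\mu_{\min}\le\mu_0\nu_2^K\nu_1^{K'}$. Hence $K'\le C(K+1)$. ∎

## References

[1] H. Antil, R. J. Baraldi, R. Khandelwal, and D. P. Kouri, *An online adaptive finite-element method for nonsmooth PDE-constrained optimization*, arXiv:2604.24065, 2026.

[2] P. Assouad, *Plongements lipschitziens dans $\mathbb R^n$*, Bull. Soc. Math. France, 111 (1983), pp. 429–448.

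[3] I. Babuška and M. Vogelius, *Feedback and adaptive finite element solution of one-dimensional boundary value problems*, Numer. Math., 44 (1984), pp. 75–102.

[4] R. J. Baraldi and D. P. Kouri, *A proximal trust-region method for nonsmooth optimization with inexact function and gradient evaluations*, Math. Program., 201 (2023), pp. 559–598.

[5] R. Becker and R. Rannacher, *An optimal control approach to a posteriori error estimation in finite element methods*, Acta Numer., 10 (2001), pp. 1–102.

[6] A. Bespalov, A. Haberl, and D. Praetorius, *Adaptive FEM with coarse initial mesh guarantees optimal convergence rates for compactly perturbed elliptic problems*, Comput. Methods Appl. Mech. Engrg., 317 (2017), pp. 318–340.

[7] P. Bringmann, M. Feischl, A. Miraçi, D. Praetorius, and J. Streitberger, *On full linear convergence and optimal complexity of adaptive FEM with inexact solver*, arXiv:2311.15738.

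[8] M. Brunner, G. Gantner, C. Lietz, and D. Praetorius, *Quasi-optimal complexity of iterative Galerkin methods driven by an elliptic reconstruction error estimator*, arXiv:2605.20057, 2026.

[9] J. M. Cascón, C. Kreuzer, R. H. Nochetto, and K. G. Siebert, *Quasi-optimal convergence rate for an adaptive finite element method*, SIAM J. Numer. Anal., 46 (2008), pp. 2524–2550.

[10] R. M. Dudley, *The sizes of compact subsets of Hilbert space and continuity of Gaussian processes*, J. Funct. Anal., 1 (1967), pp. 290–330.

[11] J. Fan and Y. Yuan, *A new trust region algorithm with trust region radius converging to zero*, in Proceedings of the 5th International Conference on Optimization: Techniques and Applications, Hong Kong, 2001, pp. 786–794.

[12] M. Feischl, *Inf-sup stability implies quasi-orthogonality*, Math. Comp., 91 (2022), pp. 2059–2094.

[13] M. Feischl, T. Führer, and D. Praetorius, *Adaptive FEM with optimal convergence rates for a certain class of nonsymmetric and possibly nonlinear problems*, SIAM J. Numer. Anal., 52 (2014), pp. 601–625.

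[14] S. Garreis and M. Ulbrich, *A fully adaptive algorithm for PDE-constrained optimal control with and without uncertainty, Part 1: An inexact trust-region algorithm and the deterministic case*, preprint, Technical University of Munich, 2019. A version with a different title and numbering is arXiv:2612.16978.

[15] W. Gong and N. Yan, *Adaptive finite element method for elliptic optimal control problems: convergence and optimality*, Numer. Math., 135 (2017), pp. 1121–1170.

[16] D. S. Grundvig and M. Heinkenschloss, *A generalized $\ell_1$-merit function SQP method using function approximations with tunable accuracy*, arXiv:2507.06199, 2025.

[17] D. P. Kouri, M. Heinkenschloss, D. Ridzal, and B. G. van Bloemen Waanders, *Inexact objective function evaluations in a trust-region algorithm for PDE-constrained optimization under uncertainty*, SIAM J. Sci. Comput., 36 (2014), pp. A3011–A3029.

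[18] R. Ríos-Zertuche, *Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions*, arXiv:2007.11699.

[19] H. Whitney, *A function not constant on a connected set of critical points*, Duke Math. J., 1 (1935), pp. 514–517.

[20] J. C. Ziems and S. Ulbrich, *Adaptive multilevel inexact SQP methods for PDE-constrained optimization*, SIAM J. Optim., 21 (2011), pp. 1–40.
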